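# Sharp Limits on Bias Reduction Through Mass Imputation

Claude

*Autonomous unpublished manuscript*

**Summary.** Mass imputation is often expected to reduce the bias of a non-probability sample even when participation is non-ignorable or the imputation model is wrong. We determine how much of this can be guaranteed. We assume bounded variables and independent participation, with probabilities that differ by a factor of at most $\Gamma>1$. We fix the distribution of the study variable among participants and take the worst asymptotic bias over covariates and participation mechanisms.

We find the smallest worst-case bias of any estimator that is consistent under ignorability and a correct model. It exceeds that of the unadjusted sample mean unless the study variable is binary and $\Gamma\le 1+\rho+\rho^2$, where $\rho$ is the odds of the more common answer. Logistic mass imputation, whether or not its model is correct, matches the worst-case bias of the sample mean exactly up to a smaller explicit threshold, whose minimum is $2.818\ldots$. Linear and log-linear mass imputation can be worse by an unbounded factor. A modified estimator attains the lower bound for all $\Gamma$ at once.

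## 1. Introduction

Web panels and other non-probability samples supply data cheaply, but their participation mechanisms are unknown. Mass imputation addresses this by fitting a regression model to the non-probability sample and averaging its predictions over a reference probability sample. Kim, Park, Chen and Wu (2021) proved consistency and developed variance estimators for this method when the model is correct and participation is ignorable.

Neither assumption is secure in practice. In their Section 4, Kim et al. argued that mass imputation still has less bias than the sample mean under non-ignorable participation, because the residuals vary less than the study variable. Their concluding section also lists small bias under misspecification among the advantages of the method. However, a smaller variance need not give a smaller covariance with participation. It is known that adjustment can increase bias in particular populations; see Kreuter and Olson (2011) for surveys, and Pearl (2010) and Ding, VanderWeele and Robins (2017) for causal inference.

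Such examples leave open a weaker guarantee, namely that adjustment does not increase the *worst-case* bias over a plausible set of mechanisms. There is some support for this. Schouten (2007) obtained a correlation-based bias interval for the linear regression estimator that narrows as the fit improves. A standard set of mechanisms, used by Aronow and Lee (2013), bounds the ratio of any two participation probabilities. Miratrix, Wager and Zubizarreta (2018) and Bücker (2026) sharpened the resulting bounds on the mean. These three papers describe the identified set for given data. They do not ask whether an estimator can be consistent under ignorability and also have worst-case bias no larger than that of the sample mean.

We answer this question for bounded variables under a ratio bound $\Gamma$. We give a lower bound for all estimators and show that it is attained. We characterize when it equals the worst-case bias of the sample mean, and show that the largest possible ratio of the two is 2. We then examine the three models proposed by Kim et al. The logistic model has the guarantee up to a sharp threshold, while the other two have no guarantee within any constant factor. To our knowledge, the lower bound and the thresholds are new.

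Section 2 gives the setting and Section 3 the lower bound. Section 4 treats the mass imputation estimator, and Section 5 modifies it to attain the bound. Section 6 evaluates the thresholds for the Pew Research Centre (PRC) sample, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

## 2. Problem Setup

Let $(\mathbf x_i,y_i,\delta_i)$, $i=1,\dots,N$, be independent draws from a law $P$. The variables $\mathbf x$ and $y$ are bounded, $\mathbf x$ includes an intercept, and $E(\mathbf x\mathbf x')$ is nonsingular. The target is $\theta_N=N^{-1}\sum_i y_i$. Limits are taken as $N\to\infty$ with $P$ fixed.

The non-probability sample $B=\{i:\delta_i=1\}$ has size $n_B$ and records $(\mathbf x,y)$. We assume that
$$
c\le P(\delta=1\mid \mathbf x,y)\le \Gamma c \tag{1}
$$
for some unknown $c>0$, and we write $\kappa=\Gamma-1>0$. Let $Q$ be the law of $(\mathbf x,y)$ given $\delta=1$. Let $G$ be the law of $y$ under $Q$, with mean $\mu$ and variance $\sigma^2>0$.

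The probability sample $A$ records $\mathbf x$ and has weights $w_i$. Its design depends on the population only through the covariates. We assume $N^{-1}\sum_{i\in A}w_i a(\mathbf x_i)\to E_P\,a(\mathbf x)$ in probability for every bounded function $a$.

The imputation model is $F(\mathbf x'\boldsymbol\beta)$. The known function $F$ has a continuous positive derivative, and its range contains the interior of the convex hull of the support of $G$. The mass imputation estimator is
$$
\hat\theta_I=N^{-1}\sum_{i\in A}w_iF(\mathbf x_i'\hat{\boldsymbol\beta}),\qquad \sum_{i\in B}\{y_i-F(\mathbf x_i'\hat{\boldsymbol\beta})\}\mathbf x_i=\mathbf 0. \tag{2}
$$
This covers least squares, logistic regression and Poisson log-linear regression.

We assume that the corresponding equation under $Q$ has a solution $\boldsymbol\beta^*$. The equation sets the gradient of a strictly concave function to zero, so $\boldsymbol\beta^*$ is unique and, by standard theory, $\hat{\boldsymbol\beta}-\boldsymbol\beta^*=O_p(n_B^{-1/2})$. With $\eta=\mathbf x'\boldsymbol\beta^*$ and $r=F(\eta)-y$, we have
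$$
E_Q(r)=E_Q(r\eta)=0,\qquad \hat\theta_I-\theta_N\to E_P(r)\ \text{ in probability}. \tag{3}
$$

For fixed $F$, $G$ and $\Gamma$, let $\mathcal P$ be the set of all such laws $P$, with covariates of any dimension. Let $\mathcal P_0\subset\mathcal P$ contain the laws under which $\delta$ is independent of $y$ given $\mathbf x$ and $E(y\mid\mathbf x)=F(\eta)$. Define the asymptotic bias and the worst-case bias of an estimator by
$$
e(\hat\theta,P)=\inf\{b:\Pr(|\hat\theta-\theta_N|>b)\to0\},\qquad \Delta(\hat\theta)=\sup_{P\in\mathcal P}e(\hat\theta,P).
$$

The benchmark is $\Delta_0=\Delta(\bar y_B)$, where $\bar y_B$ is the mean of sample $B$. By Lemma 1 in the Supplementary Material, $\Delta_0$ is the larger of the roots of the two equations
$$
b=\kappa E_G\{\pm(\mu-y)-b\}_+ .
$$
We call an estimator *valid* if $e(\hat\theta,P)=0$ on $\mathcal P_0$, and *safe* if $\Delta(\hat\theta)\le\Delta_0$. Thus $\hat\theta_I$ is valid and $\bar y_B$ is safe. The question is whether one estimator can be both.

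For binary $y\in\{0,1\}$, let $p\ge q$ be the two probabilities under $G$ and put $\rho=p/q$. Then
$$
\Delta_0=\frac{\kappa pq}{1+\kappa q},\qquad\text{the root of } b=\kappa q(p-b). \tag{4}
$$

## 3. Main Theory

For $b\ge0$ define
$$
H^\pm(b)=\sup E\big[\pm\{E(y\mid z)-y\}-b\big]_+,\qquad H=\max(H^+,H^-).
$$
The supremum is over joint laws in which $y\sim G$ and $z$ takes finitely many values. The function $H$ is continuous and nonincreasing, so the equation
$$
b=\kappa H(b) \tag{5}
$$
has a unique root, which we denote by $\Delta_*$.

**Theorem 1.** *In the setting of Section 2, every estimator satisfies*
$$
\Delta(\hat\theta)+\sup_{P\in\mathcal P_0}e(\hat\theta,P)\ \ge\ \Delta_* .
$$
*This holds even if the estimator knows $G$ and $\Gamma$ and observes $(\mathbf x_i,\delta_i)$ for the whole population. In particular, every valid estimator has $\Delta(\hat\theta)\ge\Delta_*$.*

The proof needs at most one covariate besides the intercept. Section 5 shows that a valid estimator attains the bound. For a categorical item, the bound can be computed from a convex program with one variable per category.

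**Proposition 1.** *If $G$ has finite support, then*
$$
H^+(b)=\min\Big\{E_G\,\varphi(y):\ \varphi\ge0,\ \ \sqrt{\varphi(a)+b}+\sqrt{\varphi(a')}\ge\sqrt{a'-a}\ \text{ for all support points } a<a'\Big\}.
$$
*The formula for $H^-$ follows by replacing $y$ with $-y$.*

We next compare the bound with the benchmark.

**Theorem 2.** *Let $\Gamma>1$, and let $G$ be nondegenerate with bounded support.*

*(a) We have $\Delta_0\le\Delta_*\le2\Delta_0$. The supremum of $\Delta_*/\Delta_0$ over laws $G$ on any three given points is 2.*

*(b) If $G$ is not a two-point law, then $\Delta_*>\Delta_0$.*

*(c) If $y$ is binary, then $\Delta_*=\Delta_0$ if and only if $\Gamma\le1+\rho+\rho^2$. For larger $\Gamma$,*
$$
\Delta_*=\frac{\kappa p}{(1+\sqrt{\kappa p})^2}.
$$

For an item with three or more values, then, no estimator is both valid and safe, however close $\Gamma$ is to one. For an evenly split binary item, the two properties are incompatible once $\Gamma>3$.

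Giving up exact validity need not help. By Theorem 1, a safe estimator has worst-case bias at least $\Delta_*-\Delta_0$ on $\mathcal P_0$. By part (a), this can be nearly all of $\Delta_0$.

The optimization defining $H^\pm$ is a Bayesian persuasion problem, and Proposition 1 uses the concave envelope method of Kamenica and Gentzkow (2011). Kolotilin, Corrao and Wolitzky (2023) showed, for smooth payoffs, that it suffices to pool pairs of states and that an uninformative signal is generically suboptimal with three or more states. These are the general phenomena behind Proposition 1 and part (b), which we prove directly for our nonsmooth payoff.

## 4. The Mass Imputation Estimator

Theorem 2 leaves room for a guarantee for binary items. It does not show that $\hat\theta_I$ has one, since the fitted values of a misspecified model need not be conditional means. The two equations in (3) turn out to be enough.

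Suppose that $F$ is a distribution function with $F(-\eta)=1-F(\eta)$ and that $1/F$ is convex. This includes the logistic and normal distribution functions, both fitted by (2). Define
$$
\omega(s)=\sup_\eta F(\eta)(s-\eta),\qquad \ell=F^{-1}(p),\qquad d=F'(\ell),\qquad W_F=\frac{d}{pq}\,\omega\Big(\ell-\frac qd\Big).
$$

**Theorem 3.** *In the setting of Section 2, let $y$ be binary and let $F$ be as above.*

*(a) The estimator $\hat\theta_I$ is safe if and only if*
$$
\Gamma\le\Gamma_F(\rho):=\frac{(1+\rho)^2}{1+W_F}-\rho. \tag{6}
$$

*(b) For every $\Gamma$, we have $\Delta(\hat\theta_I)\le\kappa pq/(1+\kappa pq)<2\Delta_0$.*

*(c) For the logistic model, $W_F=W(\rho e^{-2-1/\rho})$, where $W$ is the Lambert function, defined by $W(u)e^{W(u)}=u$. Logistic mass imputation is safe at every prevalence if and only if*
$$
\Gamma\le\frac{3-W(e^{-3})}{1+W(e^{-3})}=2.818\ldots
$$

Setting $W_F=0$ in (6) gives $1+\rho+\rho^2$, so $W_F$ measures the cost of using a possibly wrong parametric model. Uniformly over prevalences, no valid method can raise the logistic threshold from $2.818\ldots$ to more than 3.

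The other two models behave differently.

**Theorem 4.** *Fix any $\Gamma>1$ in the setting of Section 2.*

*(a) For the linear model and every $G$,*
$$
\frac{\kappa\sigma}{4\sqrt\Gamma}\le\Delta(\hat\theta_I)\le\frac{\kappa\sigma}{4\sqrt\Gamma}+\frac{\Delta_0}{2}.
$$
*The lower value is the bias in a population where $\bar y_B$ is consistent.*

*(b) For both the linear and the log-linear model, $\Delta(\hat\theta_I)/\Delta_0$ is unbounded as $G$ ranges over binary laws.*

The worst-case bias of linear imputation is governed by the standard deviation of $y$, whereas $\Delta_*\le2\Delta_0\le\kappa E_G|y-\mu|$. For a rare characteristic these are of orders $\sqrt q$ and $q$.

## 5. Attaining the Lower Bound

We shrink the imputed values toward $\bar y_B$ when their residuals are more dispersed than those of any conditional mean could be. The procedure has three steps.

**Step 1.** Compute $\hat H$, the function $H$ for the empirical law of $y$ in sample $B$.

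**Step 2.** Put $\hat r_{i\lambda}=\lambda F(\mathbf x_i'\hat{\boldsymbol\beta})+(1-\lambda)\bar y_B-y_i$. Let $\hat\lambda$ be the largest $\lambda\in[0,1]$ such that, for both signs and all $b\ge0$,
$$
n_B^{-1}\sum_{i\in B}(\pm\hat r_{i\lambda}-b)_+\le\hat H(b)+n_B^{-1/3}. \tag{7}
$$

**Step 3.** Report $\hat\theta_S=\hat\lambda\hat\theta_I+(1-\hat\lambda)\bar y_B$.

The set defined by (7) is closed and contains zero, so $\hat\lambda$ exists. It is computed from sample $B$ alone and does not involve $\Gamma$.

**Theorem 5.** *In the setting of Section 2, if $E_Q(y\mid\mathbf x)=F(\eta)$ then $\Pr(\hat\theta_S=\hat\theta_I)\to1$. In particular, $\hat\theta_S$ is valid. Moreover, $\Delta(\hat\theta_S)=\Delta_*$ for every $G$ and $\Gamma$.*

Under a correct model, any limit distribution or asymptotic confidence interval for $\hat\theta_I$ therefore carries over to $\hat\theta_S$. Theorems 1, 2 and 5 together show that **a valid and safe estimator exists if and only if $G$ is a two-point law and $\Gamma\le1+\rho+\rho^2$.**

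## 6. Application to the PRC Dataset

The thresholds depend only on the prevalence among participants. Table 1 evaluates them at the PRC sample proportions reported by Kim et al. (2021), ignoring sampling error.

*Table 1. Largest $\Gamma$ for which the guarantee holds*

| Item | Proportion | Logistic imputation | Best valid estimator |
|---|---|---|---|
| Talks with neighbors | 0.461 | 3.26 | 3.54 |
| School groups | 0.210 | 13.8 | 18.9 |
| Service organizations | 0.141 | 28.7 | 44.2 |

Volunteers make up 0.510 of the PRC sample and an estimated 0.248 of the population. Under (1), the odds ratio of these proportions cannot exceed $\Gamma$. Taken at face value, they give $\Gamma\ge3.15$. This leaves almost no margin for the first item and a considerable margin for the other two. The fourth item, a count of drinking days, has more than two values, so no valid estimator is safe for it.

## 7. Concluding Remarks

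Under a ratio bound on participation, the robustness attributed to mass imputation holds in the worst-case sense for binary items under moderate selection, and logistic regression provides it. For other items, it is incompatible with consistency under ignorability. The results of Kim et al. under ignorability are unaffected.

Our worst case ranges over covariate distributions as well as mechanisms. It describes what can be promised before the covariates are seen, and does not imply that adjustment is usually harmful. The conclusions also depend on the form of (1). Above the threshold (6), we have bounded the worst-case bias of logistic imputation but have not found its exact value.

## Supplementary Material

### S1. Worst-case means

The following lemma is the known expectile representation of a density-ratio class (DeRobertis and Hartigan, 1981; Bellini et al., 2014).

**Lemma 1.** *Let $Z$ be a bounded function of $(\mathbf x,y)$ with $E_QZ=0$. For $b\ge0$, put $D=\kappa E_Q(Z-b)_+-b$. Every $P$ that satisfies (1) and has participant law $Q$ obeys $E_PZ\le b+D_+$. If $D>0$, some such $P$ has $E_PZ>b$.*

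*Proof.* By Bayes' rule, the law of $(\mathbf x,y)$ under $P$ is $v\,dQ/E_Qv$ for a function $v$ with $1\le v\le\Gamma$. Conversely, every such $v$ arises from participation probabilities proportional to $1/v$. We have
$$
(E_Qv)(E_PZ-b)=-b+E_Q\{(v-1)(Z-b)\}\le D,
$$
with equality for $v=1+\kappa I(Z>b)$. Both claims follow because $E_Qv\ge1$. ∎

### S2. Proof of Theorem 1

Fix $0\le b<\Delta_*$, so that $\kappa H(b)>b$. There are a finite-valued $z$ and a sign such that $m=E(y\mid z)$ satisfies
$$
\kappa E\{\pm(m-y)-b\}_+>b. \tag{8}
$$
With probability $\varepsilon$, replace $z$ by an independent copy. Each conditional mean $m_j$ becomes $(1-\varepsilon)m_j+\varepsilon\mu$, and (8) persists for small $\varepsilon$. We may therefore assume that all values of $m$ lie in the range of $F$.

Take $\mathbf x=(1,F^{-1}(m))'$, or $\mathbf x=1$ if $m$ is constant, and let $Q$ be the law of $(\mathbf x,y)$. Then $E_Q(y\mid\mathbf x)=m$, so the model is correct under $Q$. Lemma 1 gives $P\in\mathcal P$ with $|E_Pm-E_Py|>b$.

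Define $P^\circ$ by keeping the law of $(\mathbf x,\delta)$ under $P$ and drawing $y$ from $Q(\cdot\mid\mathbf x)$, whatever the value of $\delta$. Its participation probability is $P(\delta=1\mid\mathbf x)$, which satisfies (1), and its participant law is $Q$. Hence $P^\circ\in\mathcal P_0$ and $E_{P^\circ}y=E_Pm$.

The vector $(\mathbf x,\delta,\delta y)$ has the same law under $P$ and $P^\circ$, so every estimator does too. The limits of $\theta_N$ under the two laws differ by more than $b$. The triangle inequality gives $e(\hat\theta,P)+e(\hat\theta,P^\circ)\ge b$. Now let $b\uparrow\Delta_*$. ∎

### S3. Proof of Proposition 1

For a law $\nu$ on the support of $G$ with mean $m_\nu$, put $f(\nu)=E_\nu(m_\nu-y-b)_+$. Choosing $z$ amounts to writing $G$ as a finite mixture of such laws. Thus $H^+(b)$ is the concave envelope of $f$ at $G$.

Since $G$ is in the relative interior of the simplex, the envelope has a supporting hyperplane there. Therefore $H^+(b)$ is the minimum of $E_G\varphi$ over functions $\varphi$ with
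$$
E_\nu\varphi\ge f(\nu)\quad\text{for all }\nu. \tag{9}
$$
We show that (9) is equivalent to the stated constraints.

Assume (9). Point masses give $\varphi\ge0$. The law with masses $1-\tau$ and $\tau$ at $a<a'$ gives
$$
\frac{\varphi(a)+b}{\tau}+\frac{\varphi(a')}{1-\tau}\ge a'-a,\qquad 0<\tau<1. \tag{10}
$$
The infimum of the left side over $\tau$ is $\{\sqrt{\varphi(a)+b}+\sqrt{\varphi(a')}\}^2$, so (10) is equivalent to the pairwise constraint.

Conversely, assume $\varphi\ge0$ and (10). Given $\nu$, let $S=\{y<m_\nu-b\}$ and $\alpha=\nu(S)<1$. If $\alpha=0$, then $f(\nu)=0$ and (9) holds. Otherwise, take $\tau=1-\alpha$ in (10), multiply by $\nu(a)\nu(a')$, and sum over $a\in S$ and $a'\notin S$. This gives
$$
E_\nu\varphi+\alpha b\ge E_\nu\{(m_\nu-y)I_S\}=f(\nu)+\alpha b. \qquad ∎
$$

### S4. Proof of Theorem 2

*(a)* A constant $z$ gives $\Delta_*\ge\Delta_0$. In S2, both $E_Py$ and $E_{P^\circ}y$ lie within $\Delta_0$ of $\mu$. Hence $\Delta_*\le2\Delta_0$.

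For sharpness, take $a_1<a_2<a_3$. Let $G$ put mass $\varepsilon/(a_2-a_1)$ at $a_1$, mass $\varepsilon/(a_3-a_2)$ at $a_3$, and the rest at $a_2$. Then $\mu=a_2$ and $\Delta_0\le\kappa\varepsilon$, so $\Delta_*\le2\kappa\varepsilon$.

Let $z$ label three cells. The first holds all the mass at $a_1$ and mass $\sqrt\varepsilon$ from $a_2$. The second holds all the mass at $a_3$ and mass $\sqrt\varepsilon$ from $a_2$. The third holds the remainder.

As $\varepsilon\to0$, the difference $E(y\mid z)-y$ tends to $a_2-a_1$ at the point $a_1$ of the first cell. It equals $\sqrt\varepsilon\{1+o(1)\}$ at the point $a_2$ of the second cell. Each of these contributes $\varepsilon\{1+o(1)\}$ to $E\{E(y\mid z)-y-2\kappa\varepsilon\}_+$. Therefore
$$
\Delta_*=\kappa H(\Delta_*)\ge\kappa H(2\kappa\varepsilon)\ge\{2-o(1)\}\kappa\varepsilon\ge\{2-o(1)\}\Delta_0.
$$

*(b)* Put $b=\Delta_0>0$. Replacing $y$ with $-y$ if necessary, assume $\kappa E(\mu-y-b)_+=b$. The set $S=\{y<\mu-b\}$ has probability $\alpha\in(0,1)$.

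Since $G$ is not a two-point law, $y-\mu$ and $I_S-\alpha$ are linearly independent in $L^2(G)$. Their span thus contains a function $u$ with $E(uy)>0$ and $E(uI_S)>0$. It has mean zero and can be scaled so that $|u|\le1$.

Let $z=\pm1$ with $\Pr(z=1\mid y)=\{1+u(y)\}/2$. Then $E(y\mid z)=\mu+zE(uy)$, and
$$
H(b)\ge E[\{E(y\mid z)-y-b\}I_S]=b/\kappa+E(uy)E(uI_S)>b/\kappa .
$$
Hence $\Delta_*>b$.

*(c)* Relabel so that $G(\{1\})=p$, and let $0\le b\le1$. Substituting $s^2=\varphi(0)+b$ in Proposition 1 gives
$$
H^+(b)=\min_{\sqrt b\le s\le1}\{q(s^2-b)+p(1-s)^2\}=
\begin{cases}q(p-b),&\sqrt b\le p,\\ p(1-\sqrt b)^2,&\sqrt b\ge p.\end{cases}
$$
Exchanging $p$ and $q$ gives $H^-$. The inequality $H^-\le H^+$ is immediate when $\sqrt b\le q$ or $\sqrt b\ge p$. In between, it reduces to $q\le2\sqrt b(1-\sqrt b)$, which holds because the right side is at least $2pq$. Thus
$$
H(b)=q(p-b)+(\sqrt b-p)_+^2 .
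$$
Comparing (4) with (5), we see that $\Delta_*=\Delta_0$ exactly when $\Delta_0\le p^2$. This is the condition $\kappa\le p/q^2=\rho+\rho^2$. Otherwise (5) becomes $b=\kappa p(1-\sqrt b)^2$, which has the stated root. ∎

### S5. Proof of Theorem 3

The map $(y,\eta)\mapsto(1-y,-\eta)$ changes the sign of $r$ and preserves the equations in (3). We may therefore assume $G(\{1\})=p$.

*Step 1: the function $\omega$.* Convexity of $1/F$ gives $1/F(\eta)\ge2-4F'(0)\eta$, so $\omega$ is finite. As a supremum of increasing affine functions, $\omega$ is convex and nondecreasing.

Put $t=\ell-q/d$. The tangent inequality for $1/F$ at $\ell$ reads
$$
1/F(\eta)\ge(d/p^2)(t+1/d-\eta).
$$
At $-\ell$ it reads $1/F(\eta)\ge(d/q^2)(-t-\eta)$. Hence
$$
d\,\omega(t+1/d)=p^2,\qquad d\,\omega(-t)=q^2, \tag{11}
$$
with the suprema attained at $\ell$ and $-\ell$, respectively. Define
$$
b_F=d\{\omega(t+1/d)-\omega(t)\}=p^2-pqW_F\ge0 .
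$$
By (4), $\Delta_0\le b_F$ is equivalent to $\kappa q(1+W_F)\le\rho-W_F$, which is (6).

*Step 2: a pointwise inequality.* For every real $s$ and every $b\ge0$,
$$
(r-b)_+-d\,r(\eta-s)\le y\,d\,\omega(-s)+(1-y)\max\{d\,\omega(s),\ d\,\omega(s+1/d)-b\}. \tag{12}
$$
Indeed, if $y=1$, then $r=-F(-\eta)$ and the left side is $dF(-\eta)(\eta-s)\le d\,\omega(-s)$. If $y=0$, the left side is the larger of $dF(\eta)(s-\eta)$ and $dF(\eta)(s+1/d-\eta)-b$.

Write $K^\pm(b)=E_Q(\pm r-b)_+$, and let $M(s,b)$ be the maximum in (12). Taking expectations and using (3), before and after relabeling, gives
$$
K^+(b)\le p\,d\,\omega(-s)+qM(s,b),\qquad K^-(b)\le q\,d\,\omega(-s)+pM(s,b). \tag{13}
$$

*Step 3: sufficiency in (a).* For $0\le b\le b_F$, we have $M(t,b)=p^2-b$. By (11) and (13),
$$
K^+(b)\le pq^2+q(p^2-b)=q(p-b).
$$
We claim the same bound for $K^-$. Since $K^-$ is convex, it suffices to check $b=0$ and $b=b_F$. At zero, $K^-(0)=K^+(0)\le pq$ because $E_Qr=0$.

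At $b_F$, take $s=-|t|\le t$. Convexity of $\omega$ gives $d\{\omega(s+1/d)-\omega(s)\}\le b_F$, so $M(s,b_F)=d\,\omega(s)$. Since $p\ge q$ and $\omega$ is nondecreasing,
$$
K^-(b_F)\le d\{q\,\omega(|t|)+p\,\omega(-|t|)\}\le d\{q\,\omega(t)+p\,\omega(-t)\}=q(p-b_F).
$$
This proves the claim.

If $\Delta_0\le b_F$, it follows that $\kappa K^\pm(\Delta_0)\le\kappa q(p-\Delta_0)=\Delta_0$. Lemma 1 then gives $|E_Pr|\le\Delta_0$ for every $P\in\mathcal P$.

*Step 4: necessity in (a).* Suppose $b=\Delta_0>b_F$. Then $d\,\omega(t)>p^2-b$, so there is an $\eta_1$ with
$$
\gamma:=dF(\eta_1)(t-\eta_1)-(p^2-b)>0 .
$$
Let $Q$ give masses $\varepsilon$, $q-\varepsilon$ and $p$ to the points $(\eta,y)=(\eta_1,0)$, $(\eta_2,0)$ and $(\eta_3,1)$.

The equations $E_Qr=0$ and $E_Q\{r(\eta-\ell)\}=0$ hold at $\varepsilon=0$ and $\eta_2=\eta_3=\ell$. Their Jacobian in $(\eta_2,\eta_3)$ at that point is
$$
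\begin{pmatrix}qd&pd\\ pq&-pq\end{pmatrix},
$$
with determinant $-pqd\ne0$. By the implicit function theorem, they have solutions $\eta_2,\eta_3=\ell+O(\varepsilon)$ for small $\varepsilon>0$. For these solutions $E_Q\{r(\eta-t)\}=0$, so
$$
\begin{aligned}
K^+(b)&\ge(q-\varepsilon)\{F(\eta_2)-b\}-dE_Q\{r(\eta-t)\}\\
&=\varepsilon dF(\eta_1)(t-\eta_1)+(q-\varepsilon)\{dF(\eta_2)(t+1/d-\eta_2)-b\}+p\,dF(-\eta_3)(\eta_3-t)\\
&=q(p-b)+\varepsilon\gamma+o(\varepsilon).
\end{aligned}
$$
The last line uses (11) and the fact that the functions of $\eta_2$ and $\eta_3$ are stationary at their maximizer $\ell$.

Thus $\kappa K^+(b)>b$ for small $\varepsilon$. The variable $\eta$ is not constant, since a constant fit has $K^+(b)=q(p-b)$. So $\mathbf x=(1,\eta)'$ is admissible, with $\boldsymbol\beta^*=(0,1)'$. Lemma 1 gives $P\in\mathcal P$ with $E_Pr>\Delta_0$.

*Step 5: parts (b) and (c).* We have $K^\pm(0)\le pq$ and $K^\pm(1)=0$. Convexity gives $K^\pm(b)\le pq(1-b)$ on $[0,1]$, and Lemma 1 gives the bound in (b). Its ratio to $\Delta_0$ is $(1+\kappa q)/(1+\kappa pq)<1/p\le2$.

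For the logistic function, the maximizer defining $\omega(s)$ solves $s-\eta=1+e^\eta$, and the maximum is $e^\eta$. Hence $\omega(s)=W(e^{s-1})$. Also $d=pq$ and $t=\log\rho-1-1/\rho$, which gives the formula for $W_F$. In particular, $W_F<\rho$.

Put $R=(1+\rho)/(1+W_F)>1$. The derivative of $W_F$ in $\rho$ is $(1+\rho)W_F/\{\rho^2(1+W_F)\}$, so for $\rho\ge1$,
$$
\Gamma_F'(\rho)=2R-1-R\,\frac{(1+\rho)^2}{\rho^2}\,\frac{W_F}{(1+W_F)^2}\ge R-1>0 .
$$
The minimum is therefore at $\rho=1$, where it has the stated value. ∎

### S6. Proof of Theorem 4

*(a)* The argument uses the spherical geometry familiar from extreme bounds analysis (Leamer, 1978). Let $\xi$ be the density of the population law of $(\mathbf x,y)$ with respect to $Q$. It has mean one and lies in $[a,\Gamma a]$ for some $a$. Hence
$$
V_Q(\xi)\le(\Gamma a-1)(1-a)\le\kappa^2/(4\Gamma).
$$

Write $\tilde y=y-\mu$. For the linear model, (3) gives $E_Q\{r(r+\tilde y)\}=0$. Thus $r+\tilde y/2$ has mean zero and variance $\sigma^2/4$ under $Q$. Moreover,
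$$
E_Pr=E_Q\{(\xi-1)(r+\tilde y/2)\}-E_P(\tilde y)/2 .
$$
The Cauchy–Schwarz inequality and $|E_P\tilde y|\le\Delta_0$ give the upper bound.

For the lower bound, let $\xi$ be independent of $y$ under $Q$. Let it equal $(\Gamma+1)/2$ with probability $1/(\Gamma+1)$, and $(\Gamma+1)/(2\Gamma)$ otherwise. It has mean one and standard deviation $\kappa/(2\sqrt\Gamma)$. Let $u$ be its standardized version, and take $\mathbf x=(1,\tilde y+\sigma u)'$.

Then $\xi$ is a function of $(\mathbf x,y)$ and defines a law $P\in\mathcal P$ with $E_Py=\mu$. The regression slope is $1/2$, so $r=(\sigma u-\tilde y)/2$ and $E_Pr=\kappa\sigma/(4\sqrt\Gamma)$.

*(b)* For the linear model, use (a) with $\sigma=\sqrt{pq}$ and $\Delta_0\le\kappa q$, and let $q\to0$.

For the log-linear model, take $\mathbf x=(1,\eta)'$ and three points with $(e^{\eta_j},y_j)$ equal to $(1/2,0)$, $(1-\varepsilon,1)$ and $(1+\varepsilon,1)$. Give them probabilities $\nu_1,\nu_2,\nu_3$ under $Q$, proportional to
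$$
2\varepsilon(\eta_3-\eta_2),\qquad \eta_3-\eta_1,\qquad \eta_2-\eta_1 .
$$
Substitution verifies $E_Qr=E_Q(r\eta)=0$. As $\varepsilon\to0$, we have $\nu_1=O(\varepsilon^2)$ and $\nu_3\to1/2$, so $\Delta_0=O(\varepsilon^2)$.

In the notation of Lemma 1, take $v=\Gamma$ at the third point and $v=1$ elsewhere. Then $E_Pr=\kappa\nu_3\varepsilon/(1+\kappa\nu_3)$, which is of exact order $\varepsilon$. ∎

### S7. Proof of Theorem 5

Put $r_\lambda=\lambda F(\eta)+(1-\lambda)\mu-y$ and $K^\pm(\lambda,b)=E_Q(\pm r_\lambda-b)_+$. Note that $E_Qr_\lambda=0$. We first approximate both sides of (7).

Given $n_B$, sample $B$ is an independent sample from $Q$. Replacing $\hat{\boldsymbol\beta}$ and $\bar y_B$ by their limits changes the left side of (7) by $O_p(n_B^{-1/2})$, uniformly in $\lambda$ and $b$. The functions $(\pm r_\lambda-b)_+$ are uniformly Lipschitz in $(\lambda,b)$ and vanish for large $b$. They therefore form a Donsker class (van der Vaart, 1998, Example 19.7). So the left side of (7) equals $K^\pm(\lambda,b)+O_p(n_B^{-1/2})$ uniformly.

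For the right side, let $\hat G$ be the empirical distribution function. Couple $y\sim G$ and $y'\sim\hat G$ so that $E|y-y'|=\int|\hat G(a)-G(a)|\,da$. Any $z$ defined jointly with one of them can be attached to this coupling. The variables $E(y\mid z)-y$ and $E(y'\mid z)-y'$ then differ by at most $2E|y-y'|$ in $L^1$. Since $y$ is bounded,
$$
\sup_b|\hat H(b)-H(b)|\le2\int|\hat G(a)-G(a)|\,da=O_p(n_B^{-1/2}).
$$

Suppose that $E_Q(y\mid\mathbf x)=F(\eta)$. Taking $z$ to be $F(\eta)$ rounded to increasingly fine grids shows that $K^\pm(1,b)\le H(b)$ for all $b$. The tolerance $n_B^{-1/3}$ dominates both approximation errors, so $\Pr(\hat\lambda=1)\to1$. Hence $\hat\theta_S$ is valid, and Theorem 1 gives $\Delta(\hat\theta_S)\ge\Delta_*$.

Now let $P\in\mathcal P$ be arbitrary. Applying (7) at $b=\Delta_*$ gives
$$
\kappa K^\pm(\hat\lambda,\Delta_*)\le\kappa H(\Delta_*)+o_p(1)=\Delta_*+o_p(1).
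$$
Write $g(\lambda)=E_Pr_\lambda$. Lemma 1 holds for every $\lambda$, so $|g(\hat\lambda)|\le\Delta_*+o_p(1)$. Finally, $\hat\theta_I\to E_PF(\eta)$, $\bar y_B\to\mu$ and $\theta_N\to E_Py$ in probability. Therefore $\hat\theta_S-\theta_N=g(\hat\lambda)+o_p(1)$, and $e(\hat\theta_S,P)\le\Delta_*$. ∎

## References

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100, 235–240.

Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics* 54, 41–48.

Bücker, M. (2026). Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073.

DeRobertis, L. and Hartigan, J. A. (1981). Bayesian inference using intervals of measures. *Annals of Statistics* 9, 235–244.

Ding, P., VanderWeele, T. J. and Robins, J. M. (2017). Instrumental variables as bias amplifiers with general outcome and confounding. *Biometrika* 104, 291–302.

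Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Kim, J. K., Park, S., Chen, Y. and Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. *Journal of the Royal Statistical Society A* 184, 941–963.

Kolotilin, A., Corrao, R. and Wolitzky, A. (2023). Persuasion and matching: optimal productive transport. arXiv:2311.02889.

Kreuter, F. and Olson, K. (2011). Multiple auxiliary variables in nonresponse adjustment. *Sociological Methods and Research* 40, 311–332.

Leamer, E. E. (1978). *Specification Searches*. Wiley.

Miratrix, L. W., Wager, S. and Zubizarreta, J. R. (2018). Shape-constrained partial identification of a population mean under unknown probabilities of sample selection. *Biometrika* 105, 103–114.

Pearl, J. (2010). On a class of bias-amplifying variables that endanger effect estimates. *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*.

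Schouten, B. (2007). A selection strategy for weighting variables under a not-missing-at-random assumption. *Journal of Official Statistics* 23, 51–68.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
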